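# Sharp calmness bounds and linear rates of first-order primal-dual algorithms for Gaussian matrix games and planted linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear rates of Condat-Vu, PDFP and AFBA depend on a calmness modulus whose size is usually unknown. We determine its order for $n\times n$ matrix games with independent centered Gaussian payoffs, and for Gaussian linear programs with a planted solution and proportional dimensions. After a natural normalization, the least KKT residual at a small distance $d$ from the solution has exact order $d^2+d/n$. Hence the modulus has order $n$. For fixed admissible stepsizes, the three methods share the worst-case asymptotic ratio $1-\Theta(n^{-2})$, and for games we identify its limit law. Restarted on a suitable schedule, they reduce a bounded initial distance to $\varepsilon$ in $O(n\log(1+1/(n\varepsilon)))$ iterations, which is $O(1/\varepsilon)$ uniformly in the dimension. The estimates hold for large $n$ with any prescribed probability below one, with constants depending on that probability.

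**Keywords** First-order primal-dual algorithm · Calmness · Linear convergence rate · Random matrix game · Average-case complexity

## 1 Introduction

This paper concerns the speed of three primal-dual algorithms on random instances of the saddle point problem

$$\min_{x}\max_{y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{1.1}$$

where $K$ is a matrix and $f,g$ are proper closed convex functions. Matrix games and linear programs are basic examples, and random games are a standard test problem [6].

All three methods begin an iteration with $\bar x^{k+1}=\operatorname{prox}_{\tau f}(x^k-\tau K^Ty^k)$. The Condat-Vu scheme [8,21], which for (1.1) is the Chambolle-Pock method, continues with

$$\text{(I)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\bar x^{k+1}-x^k)\big),\qquad x^{k+1}=\bar x^{k+1}.$$

The primal-dual fixed-point algorithm (PDFP) [7] uses a second proximal step in $x$:

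$$\text{(II)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}(y^k+\sigma K\bar x^{k+1}),\qquad x^{k+1}=\operatorname{prox}_{\tau f}(x^k-\tau K^Ty^{k+1}).$$

The asymmetric forward-backward-adjoint splitting (AFBA) [12] uses a linear correction:

$$\text{(III)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}(y^k+\sigma K\bar x^{k+1}),\qquad x^{k+1}=\bar x^{k+1}-\tau K^T(y^{k+1}-y^k).$$

Jiang, Wu, Cai and Zhang [11] proved that these methods converge linearly when the inverse of the KKT mapping $R$ is calm, as it is for every matrix game. They pointed out that the calmness modulus, and therefore the convergence ratio, remains unknown. Other linear rates for games and conic programs are likewise expressed through condition measures of the instance [2,9,23].

Two probabilistic results are closest to ours. Anagnostides and Sandholm [1] bounded the error bound constant of a Gaussian perturbation of an arbitrary game by a polynomial in the dimensions and the inverse noise level. Xiong [22] analyzed the adaptively restarted Chambolle-Pock method on Todd's random linear programs [20]. For Gaussian data, proportional dimensions and a fixed failure probability, his bound is $\widetilde O(n^{2.5})+O(n\log(1/\varepsilon))$ iterations. Both works allow more general data than we do, but neither determines the order of the error bound away from the solution.

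We determine this order for square Gaussian games and for Gaussian planted linear programs with proportional dimensions. The models are normalized in Sect. 4 so that $\|K\|\le 2+o(1)$, and the stepsizes are fixed with $\tau\sigma<1/4$. For each $\delta>0$ and all large $n$, the following statements hold with probability at least $1-\delta$. The constants depend on $\delta$ but not on $n$.

**(i)** The solution $\hat u$ is unique and, simultaneously for all $0<d\le c$,

$$\min_{\|u-\hat u\|=d}\|R(u)\|\ \asymp\ d^2+\frac dn .\tag{1.2}$$

Thus the calmness modulus has order $n$, while above distance $1/n$ the problem is governed by a dimension-free Hölder bound.

**(ii)** From a bounded initial distance, each method satisfies $\|u^k-\hat u\|\le C(k+1)^{-1/2}e^{-ck/n^2}$. The worst asymptotic ratio over starting points is the same for the three methods and equals $1-\Theta(n^{-2})$. For games we also find its limit law.

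**(iii)** With scheduled restarts, each method reaches distance $\varepsilon$ in $O(n\log(1+1/(n\varepsilon)))$ iterations. For the linear programs considered here, this removes the term $n^{2.5}$ from the iteration bound of [22].

The reason for (1.2) is as follows. The active block of $K$ is square and has about $nd$ singular values below $d$. About $nd$ inactive constraints are also within reach of a typical displacement of length $d$. We show that these constraints block every direction that the active block fails to detect. Counting integer partitions lets us do so without logarithmic losses.

Section 2 collects notation and known facts. Section 3 derives convergence rates from the error bound, Sect. 4 proves the error bound for the two models, and Sect. 5 concludes.

## 2 Preliminary

### 2.1 Basic concepts and optimality conditions

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$. For $u=(x,y)$, let

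$$F(u)=\begin{pmatrix}\partial f(x)+K^Ty\\ \partial g(y)-Kx\end{pmatrix},\qquad R(u)=\begin{pmatrix}x-\operatorname{prox}_f(x-K^Ty)\\ y-\operatorname{prox}_g(y+Kx)\end{pmatrix}.$$

The operator $F$ is maximal monotone, and the saddle points are the zeros of either mapping. Writing $R(u)=(R_x,R_y)$, the optimality conditions and nonexpansiveness of proximal operators give

$$\|R(u)\|\le\|w\|\quad\forall w\in F(u),\qquad (R_x-K^TR_y,\ R_y+KR_x)\in F(u-R(u)).\tag{2.1}$$

**Assumption 1** Problem (1.1) has a unique saddle point $\hat u=(\hat x,\hat y)$, and $\|K\|\le L$ for a constant $L$ with $\tau\sigma L^2<1$.

Put $v^k=(\bar x^k,y^k)$. We use the following case of [11, Lemmas 2 and 3, Theorem 1].

**Proposition 1** [11] *Under Assumption 1, the iterates $u^k$ and $v^k$ of each of (I)–(III) converge to $\hat u$. There is a Hilbert norm with $c\|\cdot\|\le\|\cdot\|_G\le C\|\cdot\|$ such that, for all $u\in\operatorname{dom}f\times\operatorname{dom}g$,*

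$$\mathcal L(\bar x^{k+1},y)-\mathcal L(x,y^{k+1})\le\tfrac12\|u^k-u\|_G^2-\tfrac12\|u^{k+1}-u\|_G^2-c\|u^k-v^{k+1}\|^2.\tag{2.2}$$

*Moreover, $\|R(v^{k+1})\|\le C\|u^k-v^{k+1}\|$. The constants depend only on $\tau,\sigma,L$.*

**Definition 1** Let $\varphi_n(d)=\min\{1,\ d^2+d/n\}$. Problem (1.1) satisfies the *two-scale error bound* with constant $\theta$ if

$$\varphi_n(\|u-\hat u\|)\le\theta\|R(u)\|\qquad\forall u.\tag{2.3}$$

In particular, $R^{-1}$ is then calm with modulus $\theta n$, that is, $\|u-\hat u\|\le\theta n\|R(u)\|$ near $\hat u$. The function $\varphi_n$ is nondecreasing and satisfies

$$\varphi_n(d+d')\le2\varphi_n(d)+4d'.\tag{2.4}$$

### 2.2 Gaussian and Haar matrices

A family of random variables is *tight* if it is bounded in probability, uniformly in the dimension. A *half-normal* variable is the absolute value of a standard Gaussian.

**Proposition 2**

(1) *Let $\varsigma_1\le\dots\le\varsigma_q$ be the singular values of a standard Gaussian matrix of size $q\times q$ or $q\times(q+2)$. Then $\max_l l/(\sqrt q\,\varsigma_l)$ and $\max_l\sqrt q\,\varsigma_l/l$ are tight. For size $q\times(q+2)$, $\sqrt q\,\varsigma_1$ converges in law to a variable $\zeta\in(0,\infty)$.*

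(2) *If $X_1\le\dots\le X_q$ are the order statistics of $q$ independent half-normal variables, then $\max_j j/(qX_j)$ and $\max_{j\le q/2}qX_j/j$ are tight.*

(3) *Let $P_l$ project $\mathbb R^q$ onto the span of the first $l$ columns of a Haar orthogonal matrix. For fixed unit vectors $\ell_1,\ell_2,\dots$, the variable $\sup_{l,j}q\|P_l\ell_j\|^2/(l+j)$ is tight, uniformly in these vectors.*

*Proof* For square matrices, Szarek [18,19] proved $\mathbb P(\sqrt q\,\varsigma_l\le tl)\le(Ct)^{l^2}$ and, for $l\le q/2$, $\mathbb P(\sqrt q\,\varsigma_l\ge Cl)\le Ce^{-cl^2}$. Sum over $l$. For the upper bound, use monotonicity for small $l$ and tightness of $\varsigma_q/\sqrt q$ for $l>q/2$. Interlacing gives the rectangular case, and the limit law is in [16].

For (2), represent uniform order statistics by normalized sums of exponential variables and apply the strong law of large numbers. For (3), concentration on the sphere gives $\mathbb P(q\|P_l\ell_j\|^2>t(l+j))\le2e^{-ct(l+j)}$ for $t\ge4$. Sum over $l,j$. □

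We also use Gaussian concentration, symmetrization, the contraction principle and Chevet's inequality, for which see [13].

## 3 Linear convergence of Condat-Vu, PDFP and AFBA

The results of this section are deterministic. Their constants depend only on $\tau,\sigma,L,\theta$ and a bound $D_0$ on the initial distance.

### 3.1 Global convergence rates

**Theorem 1** *Suppose that Assumption 1 and (2.3) hold and $\|u^0-\hat u\|\le D_0$. Then each of (I)–(III) satisfies*

$$\|u^k-\hat u\|\le C(k+1)^{-1/2}e^{-ck/n^2}\qquad\forall k\ge0.\tag{3.1}$$

*Proof* Let $E_k=\|u^k-\hat u\|_G^2$. Taking $u=\hat u$ in (2.2) gives

$$E_{k+1}\le E_k-c\|u^k-v^{k+1}\|^2,\tag{3.2}$$

so $E_k\le C$. By (2.3), (2.4) and Proposition 1, $\varphi_n(\|u^k-\hat u\|)\le C\|u^k-v^{k+1}\|$. Hence

$$E_{k+1}\le E_k-cE_k^2-cE_k/n^2 .$$

The quadratic term yields $E_k\le C/(k+1)$. Apply this at $\lfloor k/2\rfloor$ and use the last term for the remaining iterations. □

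We next restart from ergodic averages, as in [2]. Fix an integer $N$ and put $z^0=u^0$. In epoch $j\ge0$, run the method from $z^j$ for

$$N_j=N\min\{2^j,n\}$$

iterations, and let $z^{j+1}$ be the average of the resulting points $v^1,\dots,v^{N_j}$.

**Theorem 2** *Under the assumptions of Theorem 1, there is a constant $N_*$ such that, for $N\ge N_*$, each restarted method satisfies $\|z^j-\hat u\|\le2^{-j}D_0$ for all $j$. For fixed $N\ge N_*$, distance $\varepsilon\in(0,1]$ is therefore reached within*

$$O\Big(n\log\Big(1+\frac1{n\varepsilon}\Big)\Big)\tag{3.3}$$

*iterations.*

*Proof* Assume $\|z^j-\hat u\|\le d:=2^{-j}D_0$, and write $z^{j+1}=(X,Y)$. By (3.2), all points of the epoch, and hence their average, are within $Cd$ of $\hat u$. Summing (2.2) and using convexity gives

$$\mathcal L(X,y)-\mathcal L(x,Y)\le\frac{\|z^j-u\|_G^2-\|u^{N_j}-u\|_G^2}{2N_j}.\tag{3.4}$$

For $\lambda>0$, take $u=(I+\lambda F)^{-1}z^{j+1}$ and $w=(z^{j+1}-u)/\lambda\in F(u)$. The resolvent is nonexpansive and fixes $\hat u$, so $\|u-\hat u\|\le Cd$. The subgradient inequalities and (3.4) imply

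$$\lambda^{-1}\|z^{j+1}-u\|^2=\langle w,z^{j+1}-u\rangle\le\mathcal L(X,y)-\mathcal L(x,Y)\le C_1d^2/N_j,$$

with $C_1$ independent of $\lambda$ and $N$.

Choose $\lambda=N_j/(16C_1)$. Then $\|z^{j+1}-u\|\le d/4$ and $\|w\|\le4C_1d/N_j$. By (2.1) and (2.3),

$$\varphi_n(\|u-\hat u\|)\le4\theta C_1d/N_j .$$

On the other hand, $\varphi_n(d/4)\ge cd/\min\{2^j,n\}$. For large $N$ this forces $\|u-\hat u\|\le d/4$, which completes the induction. Summing $N_j$ over $j<\lceil\log_2(D_0/\varepsilon)\rceil$ gives (3.3). □

### 3.2 The exact asymptotic ratio

For each method, define $\varrho=\sup_{u^0}\limsup_k\|u^k-\hat u\|^{1/k}$. For (I), the following local computation is known [14].

**Proposition 3** *Let Assumption 1 hold. Suppose that there are nonzero orthogonal projections $P_X,P_Y$ such that, for all small $h,h'$,*

$$\operatorname{prox}_{\tau f}(\hat x-\tau K^T\hat y+h)=\hat x+P_Xh,\qquad \operatorname{prox}_{\sigma g}(\hat y+\sigma K\hat x+h')=\hat y+P_Yh'.$$

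*Suppose also that $K_0=P_YK:\operatorname{ran}P_X\to\operatorname{ran}P_Y$ is bijective, with least singular value $\varsigma_*$. Then $\varrho=(1-\tau\sigma\varsigma_*^2)^{1/2}$ for each of (I)–(III).*

*Proof* By convergence, $(P_X(x^k-\hat x),P_Y(y^k-\hat y))$ eventually follows the same method with $f=g=0$ and matrix $K_0$. The complementary components vanish, except that of $x^k-\hat x$ in (III), which is $O(\|y^k-y^{k-1}\|)$.

On a pair of singular vectors with singular value $\varsigma$, put $\gamma=\tau\sigma\varsigma^2\in(0,1)$. The iteration matrices are

$$\begin{pmatrix}1&-\tau\varsigma\\ \sigma\varsigma&1-2\gamma\end{pmatrix}\ \text{for (I)},\qquad\begin{pmatrix}1-\gamma&-\tau\varsigma(1-\gamma)\\ \sigma\varsigma&1-\gamma\end{pmatrix}\ \text{for (II) and (III)}.$$

Both have trace $2(1-\gamma)$ and determinant $1-\gamma$. Their eigenvalues are therefore complex conjugates of modulus $\sqrt{1-\gamma}$. This proves the upper bound. It is attained by a small initial displacement in the plane corresponding to $\varsigma_*$, because (3.2) keeps the iterates near $\hat u$. □

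## 4 Applications to some random models

We first isolate the argument common to both models. Throughout this section, $\tau,\sigma$ are fixed with $\tau\sigma<1/4$, and $L>2$ is chosen with $\tau\sigma L^2<1$. In both models, $\|K\|\le L$ with probability tending to one.

### 4.1 Regular systems

Let $\mathcal E$ be a subspace of a Euclidean space $\mathcal H$. Let $B:\mathcal E\to\mathcal E'$ be a linear bijection onto another Euclidean space, with singular values $\varsigma_1\le\dots\le\varsigma_q$. We allow $q=0$. Let $P_l$ project $\mathcal E'$ onto the first $l$ left singular vectors, with $P_l=I$ for $l\ge q$.

**Definition 2** The map $B$ and a finite list of triples $(a_j,p_j,\ell_j)\in(0,\infty)\times\mathcal H\times\mathcal E'$ form a *$\Lambda$-regular system*, where $\Lambda\ge1$, if for all $j$ and all $l\le q$,

$$\frac l{\Lambda n}\le\varsigma_l\le\frac{\Lambda l}n,\qquad a_j\ge\frac j{\Lambda n^{3/2}},\qquad\|p_j\|\le1,\qquad\|P_l\ell_j\|^2\le\frac{\Lambda(l+j)}n.\tag{4.1}$$

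We consider vectors of the form

$$h=\sum_jz_j(p_j-B^{-1}\ell_j)+B^{-1}b,\qquad z\ge0,\quad b\in\mathcal E'.\tag{4.2}$$

In the applications, $h$ is an error, $b$ is a residual, and $z_j$ measures a change in the active set, which has price $a_j$.

Part (2) of the next lemma adapts Maurey's sampling argument, in the localized form used in [3]. Part (3) follows Gluskin's use [10] of Šidák's inequality [17]. That inequality says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Lemma 1** *A $\Lambda$-regular system has the following properties, with constants depending only on $\Lambda$.*

(1) *Every vector (4.2) satisfies $\|h\|\le C(n\|b\|+n^2\langle a,z\rangle)$.*

(2) *For an integer $1\le J\le n$, let $\mathcal D_J$ consist of the vectors (4.2) with $\|h\|\le1$, $\|b\|\le J/n$ and $\langle a,z\rangle\le(J/n)^2$. If $\gamma$ is standard Gaussian in $\mathcal H$, then*

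$$\mathbb E\sup_{h\in\mathcal D_J}\langle\gamma,h\rangle\le C\sqrt J.$$

(3) *Suppose $q\ge n/\Lambda\ge4$. For every $e_0\in\mathcal E'$ and $0<d\le c$, there is $h\in\mathcal E'$ with*

$$h\perp e_0,\qquad\|h\|=d,\qquad|\langle h,\ell_j\rangle|\le a_j\ \ \forall j,\qquad\|B^Th\|\le C(d^2+d/n).$$

*Proof* Put $H_J=B^{-1}(I-P_J)$. By (4.1), $\|H_J\|\le\Lambda n/J$ and $\|H_J\|_F\le\Lambda n/\sqrt J$. Grouping the singular values dyadically gives

$$\|H_J\ell_j\|^2\le\sum_{i\ge0}\Big(\frac{\Lambda n}{2^iJ}\Big)^2\frac{\Lambda(2^{i+1}J+j)}n\le\frac{Cn(J+j)}{J^2}.\tag{4.3}$$

(1) Use (4.3) with $J=1$ and add the contribution of $\varsigma_1$. This gives $\|p_j-B^{-1}\ell_j\|\le C\sqrt{nj}\le Cn^2a_j$. Also $\|B^{-1}\|\le\Lambda n$.

(2) Let $\alpha_j=p_j-H_J\ell_j$. Then $\|\alpha_j\|^2\le Cnj/J^2$ for $j>J$. The span of $B^{-1}P_J\mathcal E'$ and the $\alpha_j$ with $j\le J$ has dimension at most $2J$. Let $\Pi$ project onto its orthogonal complement. For $h\in\mathcal D_J$,

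$$\Pi h=h_0+\Pi H_Jb,\qquad h_0:=\sum_{j>J}z_j\Pi\alpha_j,\qquad\|h_0\|\le1+\Lambda.$$

Consequently,

$$\langle\gamma,h\rangle\le\|(I-\Pi)\gamma\|+\frac Jn\|H_J^T\Pi\gamma\|+\langle\gamma,h_0\rangle .$$

The first two terms have total expectation at most $(\sqrt2+\Lambda)\sqrt J$.

To bound the third term, define for each nonnegative integer vector $Z=(Z_j)_{j>J}$

$$h(Z)=n^{-1/2}\sum_{j>J}Z_j\Pi\alpha_j,\qquad N(Z)=\sum_{j>J}jZ_j .$$

The number of vectors with $N(Z)=N$ is at most the number of partitions of $N$, which is at most $e^{3\sqrt N}$. Let $\Xi=\Xi(\gamma)\ge0$ be the least number such that

$$\langle\gamma,h(Z)\rangle\le\Xi\,\|h(Z)\|\,N(Z)^{1/4}\qquad\forall Z.$$

A union bound gives $\mathbb P(\Xi>t)\le\sum_{N\ge1}e^{(3-t^2/2)\sqrt N}$, so $\mathbb E\,\Xi\le C$.

For the given $z$, take independent Poisson variables $Z_j$ with means $\sqrt n\,z_j$. Then $\mathbb E_Zh(Z)=h_0$, and

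$$\mathbb E_ZN(Z)\le\Lambda n^2\langle a,z\rangle\le\Lambda J^2,\qquad \mathbb E_Z\|h(Z)\|^2\le\|h_0\|^2+\frac C{J^2}\,\mathbb E_ZN(Z)\le C.$$

The Cauchy-Schwarz and Jensen inequalities yield $\langle\gamma,h_0\rangle\le C\,\Xi\sqrt J$. Since $\Xi$ does not depend on $z$, part (2) follows.

(3) Let $2\le J\le q$, and let $\gamma$ be standard Gaussian in $P_J\mathcal E'\cap e_0^\perp$. This space has dimension at least $J/2$, so the lower chi-square tail bound gives $\mathbb P(\|\gamma\|\le\sqrt J/10)\le e^{-J/2}$.

Put $h=c_0\sqrt J\,\gamma/n$ and $\psi(t)=-\log\mathbb P(|\mathcal N(0,1)|\le t)$. By (4.1) and Šidák's inequality,

$$-\log\mathbb P\big(|\langle h,\ell_j\rangle|\le a_j\ \forall j\big)\le\sum_{j\ge1}\psi\Big(\frac{j}{c_0\Lambda^{3/2}\sqrt{J(J+j)}}\Big)\le J\int_0^\infty\psi\Big(\frac t{c_0\Lambda^{3/2}\sqrt{1+t}}\Big)dt.$$

The integral is finite and tends to zero with $c_0$. Fix $c_0$ so that it is less than $1/2$. Some $h$ then satisfies all the slab constraints and has norm at least $c_0J/(10n)$.

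Take $J=2+\lfloor10nd/c_0\rfloor$, which is at most $q$ for $d\le c$, and shrink $h$ to norm $d$. Then $\|B^Th\|\le\varsigma_Jd\le C(d^2+d/n)$. □

The next lemma shows that $O(J)$ random one-sided constraints detect every unit vector of $\mathcal D_J$.

**Lemma 2** *For every $\Lambda\ge1$ and $\delta\in(0,1)$ there is an integer $\nu$ with the following property. Fix a $\Lambda$-regular system, and let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian vectors in $\mathcal H$. With probability at least $1-\delta$, all vectors (4.2) and all integers $1\le J\le n$ satisfy, with $M=\nu J$,*

$$\|h\|\le\max\Big\{\frac4M\sum_{i\le M}\langle\gamma_i,h\rangle_+,\ \ \frac nJ\|b\|,\ \ \frac{n^2}{J^2}\langle a,z\rangle\Big\}.\tag{4.4}$$

*The same holds for $M\le10^{-4}m$ if $\mathcal H=\mathbb R^m$ and the vectors $\gamma_i/\sqrt m$ are the rows of a Haar orthogonal matrix.*

*Proof* If $\|h\|$ exceeds the last two terms, then $h/\|h\|\in\mathcal D_J$. It thus suffices to show that $M^{-1}\sum_{i\le M}\langle\gamma_i,h\rangle_+\ge1/4$ for all unit vectors $h\in\mathcal D_J$.

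By symmetrization, contraction and Lemma 1(2), the variable

$$\sup_{h\in\mathcal D_J}\Big(\frac{\|h\|}{\sqrt{2\pi}}-\frac1M\sum_{i\le M}\langle\gamma_i,h\rangle_+\Big)$$

has mean at most $2C\sqrt{J/M}$, which is below $1/40$ for large $\nu$. It is an $M^{-1/2}$-Lipschitz function of the Gaussian vectors. Hence it exceeds $1/20$ with probability at most $e^{-M/3200}$.

In the Haar case, let $\Gamma$ be an $M\times m$ standard Gaussian matrix. The first $M$ Haar rows have the law of $(\Gamma\Gamma^T)^{-1/2}\Gamma$. Outside an event of probability $Ce^{-cM}$, the singular values of $\Gamma$ lie within $2\sqrt M$ of $\sqrt m$, and Chevet's inequality with concentration gives $\sup_{h\in\mathcal D_J}\|\Gamma h\|\le2\sqrt M$. Then $\|\sqrt m(\Gamma\Gamma^T)^{-1/2}-I\|\le1/40$. Replacing the Gaussian rows by the scaled Haar rows therefore changes the average by at most $1/20$.

Finally, $1/\sqrt{2\pi}-1/10>1/4$, and the total failure probability $\sum_{J\ge1}Ce^{-c\nu J}$ is at most $\delta$ for large $\nu$. □

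**Lemma 3** *Let $\hat u$ be a saddle point, $\|K\|\le L$, $C_0\ge1$ and $n\ge4C_0$. Suppose that for all $w\in F(u)$, with $d=\|u-\hat u\|$ and $D=\langle w,u-\hat u\rangle$,*

$$d\le C_0(n\|w\|+n^2D),\tag{4.5}$$

$$d\le C_0\Big((1+d)\frac Jn+\frac nJ\|w\|+\frac{n^2}{J^2}D\Big)\qquad\text{for all integers }1\le J\le n/C_0.\tag{4.6}$$

*Then (2.3) holds with $\theta$ depending only on $C_0$ and $L$.*

*Proof* Note that $D\le\|w\|d$. Put $d'=\min\{d,1\}$ and $J=\lfloor nd'/(4C_0)\rfloor$.

If $J=0$, then $d<4C_0/n$, and (4.5) gives $d\le Cn\|w\|$. Hence $\varphi_n(d)\le C\|w\|$.

If $J\ge1$, the first term on the right of (4.6) is at most $d/2$, and $n/J\le8C_0/d'$. Thus $d\le C\|w\|d/d'^2$. Since $d'\ge1/n$, we obtain $\varphi_n(d)\le2d'^2\le C\|w\|$.

For arbitrary $u$, apply this estimate at $u-R(u)$ and use (2.1) and (2.4). □

### 4.2 Matrix games

Let $K\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. Put $e=\mathbf 1/\sqrt n$ and consider

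$$\min_{x\in\Delta}\max_{y\in\Delta}\ \langle Kx,y\rangle,\qquad\Delta=\{x\ge0:\langle e,x\rangle=1\}.\tag{4.7}$$

The set $\Delta$ is the probability simplex dilated by $\sqrt n$. Dilation multiplies iterates and residuals by the same factor, so it changes neither the calmness modulus nor the convergence ratio. It gives the solution a norm of order one.

**Theorem 3** *For every $\delta\in(0,1)$ there are $\theta$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\delta$ the game (4.7) satisfies the two-scale error bound (2.3), and*

$$\min_{\|u-\hat u\|=d}\|R(u)\|\le\theta\,(d^2+d/n)\qquad\forall\,0<d\le1/\theta.\tag{4.8}$$

The active block depends on the solution, so we first need its distribution. Almost surely, the solution is unique and strictly complementary, and the supports $S$ of $\hat x$ and $T$ of $\hat y$ have a common size $r$; see [5]. We extend vectors on $S$ or $T$ by zero. Define

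$$\Gamma=\sqrt nK,\qquad\xi=\hat x/\|\hat x\|,\qquad\eta=\hat y/\|\hat y\|,\qquad\omega=\langle\eta,\Gamma\xi\rangle,$$

$$\mathcal E=\mathbb R^S\cap\xi^\perp,\qquad\mathcal E'=\mathbb R^T\cap\eta^\perp,\qquad W=\Gamma_{TS}-\frac{\omega\,\mathbf 1\mathbf 1^T}{\|\xi\|_1\|\eta\|_1},$$

$$\lambda_i=\frac\omega{\|\eta\|_1}-(\Gamma\xi)_i\quad(i\notin T),\qquad\mu_j=(\Gamma^T\eta)_j-\frac\omega{\|\xi\|_1}\quad(j\notin S).$$

Optimality, uniqueness and strict complementarity together say exactly that $W\xi=0$, $W^T\eta=0$, $W:\mathcal E\to\mathcal E'$ is bijective, and $\lambda,\mu>0$.

These variables parametrize $\Gamma$ once we add its *free part*. This consists of the block $\Gamma_{T^cS^c}$, the projections of the rows of $\Gamma_{T^cS}$ onto $\mathcal E$, and the projections of the columns of $\Gamma_{TS^c}$ onto $\mathcal E'$.

Let $\mathbb P_n$ be the true law. Define a reference law $\mathbb Q_n$ by the following successive choices:

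- $(S,T)$ is uniform among pairs of nonempty sets of equal size.
- $\xi,\eta$ are independent and uniform on the positive parts of their unit spheres.
- Given these, the remaining variables are independent. The free part is standard Gaussian, $\omega\sim\mathcal N(0,1/4)$, the $\lambda_i,\mu_j$ are half-normal, and $W:\mathcal E\to\mathcal E'$ has density proportional to $(\det W)^2e^{-\|W\|_F^2/2}$.

By orthogonal invariance, the left and right singular bases of $W$ may be taken Haar distributed, independent of each other and of the singular values. By the Wishart density formula, the singular values are distributed as those of an $(r-1)\times(r+1)$ standard Gaussian matrix.

Related integrations over equilibria appear in [15], and the support fraction $1/2$ was predicted in [4]. The next proof combines such an integration with Le Cam's contiguity argument.

**Lemma 4** *For every $\delta>0$ there is $\delta'>0$ such that, for all $n$, events of $\mathbb Q_n$-probability at most $\delta'$ have $\mathbb P_n$-probability at most $\delta$. Under both laws, $\sqrt n\,\varsigma_1(W)$ converges in law to $\sqrt2\,\zeta$.*

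*Proof* Fix $S,T$. At $W$, the hypersurface of $r\times r$ matrices of rank $r-1$ has unit normal $\eta\xi^T$. Its inner product with $\mathbf 1\mathbf 1^T/(\|\xi\|_1\|\eta\|_1)$ is one. Hence $d\Gamma_{TS}$ equals $d\omega$ times the surface measure. Differentiating $W\xi=0$ and $W^T\eta=0$ gives $(dW)\xi=-W\,d\xi$ and $(dW)^T\eta=-W^Td\eta$. Each relation contributes a factor $|\det W|$, so

$$d\Gamma_{TS}=(\det W)^2\,d\omega\,d\xi\,d\eta\,dW,$$

where the last $dW$ is Lebesgue measure on maps $\mathcal E\to\mathcal E'$. The change to $\lambda,\mu$ and the free part has Jacobian one.

A standard Gaussian matrix of order $r-1$ has mean squared determinant $(r-1)!$. Inserting the Gaussian densities and the areas of the two positive spheres, we obtain

$$\frac{d\mathbb P_n}{d\mathbb Q_n}=\sqrt{2\pi}\,\chi_r\,4^{-n}\Big(\binom{2n}n-1\Big)\exp\Big(\omega Y-\frac{\omega^2}2(V-4)\Big).\tag{4.9}$$

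Here $\chi_r\sim\sqrt r$ is the mean norm of a standard Gaussian vector in $\mathbb R^r$, and

$$Y=\frac{\sum_i\lambda_i}{\|\eta\|_1}-\frac{\sum_j\mu_j}{\|\xi\|_1}-\frac{\mathbf 1^TW\mathbf 1}{\|\xi\|_1\|\eta\|_1},\qquad V=\frac{r^2}{\|\xi\|_1^2\|\eta\|_1^2}+\frac{n-r}{\|\xi\|_1^2}+\frac{n-r}{\|\eta\|_1^2}.$$

We now take limits under $\mathbb Q_n$. The law of $r$ is proportional to $\binom nr^2$, so $r/n\to1/2$ in probability. The factor before the exponential in (4.9) therefore tends to one.

Write $\xi,\eta$ as normalized half-normal vectors. The central limit theorem and the delta method give

$$\|\xi\|_1-\sqrt{2r/\pi}\ \Rightarrow\ \mathcal N(0,1-3/\pi),$$

and likewise for $\eta$. Thus $V\to\pi^2/4+\pi$. After subtraction of their common centering $(n-r)/\sqrt r$, the first two fractions in $Y$ converge to independent centered Gaussians. Each has variance

$$\tfrac\pi2(1-2/\pi)+\tfrac\pi2(1-3/\pi)=\pi-\tfrac52.$$

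The third fraction is $\langle\eta',W\xi'\rangle$, where $\xi'=\mathbf 1/\|\xi\|_1-\xi\in\mathcal E$ and $\eta'=\mathbf 1/\|\eta\|_1-\eta\in\mathcal E'$. Both $\|\xi'\|^2$ and $\|\eta'\|^2$ tend to $\pi/2-1$. Since $\|W\|_F^2/r^2\to1$ and $\|W\|^2/r$ is tight, right invariance gives $\|W\xi'\|^2/(r\|\xi'\|^2)\to1$.

By left invariance, the cosine between $\eta'$ and $W\xi'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. This holds conditionally on $\xi,\eta,\lambda,\mu,\omega$ and the singular values. The third fraction is therefore asymptotically an independent $\mathcal N(0,(\pi/2-1)^2)$ variable.

It follows that $Y$ converges in law to a centered Gaussian $Y_\infty$, independent of $\omega$, with variance

$$2\pi-5+(\pi/2-1)^2=\pi^2/4+\pi-4=\lim(V-4).$$

So the density (4.9) converges in law to $\exp(\omega Y_\infty-\omega^2\operatorname{Var}(Y_\infty)/2)$, which has mean one. The densities also have mean one and are nonnegative, so they are uniformly integrable. This proves the first claim.

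Under $\mathbb Q_n$, the second claim follows from Proposition 2(1). The conditioning above shows that $\sqrt n\,\varsigma_1(W)$ is asymptotically independent of the density. By uniform integrability, it has the same limit under $\mathbb P_n$. □

*Proof of Theorem 3* By Lemma 4, it suffices to prove the theorem under $\mathbb Q_n$ with an arbitrarily small failure probability. Put

$$\kappa=\langle K\hat x,\hat y\rangle,\qquad\widehat K=K-\kappa ee^T,\qquad s=\widehat K^T\hat y,\qquad t=-\widehat K\hat x,\qquad B=\widehat K_{TS}=W/\sqrt n.$$

Then $s_S=0$ and $t_T=0$. The other entries are $s_j=\|\hat y\|\mu_j/\sqrt n$ and $t_i=\|\hat x\|\lambda_i/\sqrt n$. In probability,

$$r/n\to1/2,\qquad\|\hat x\|,\|\hat y\|\to\sqrt\pi,\qquad\kappa=\omega\|\hat x\|\|\hat y\|/\sqrt n\to0.\tag{4.10}$$

**Step 1: regularity.** Let $\Pi'$ project $\mathbb R^T$ onto $\mathcal E'$, let $\mathbf e_j$ denote coordinate vectors, and take $\mathcal H=\xi^\perp\subset\mathbb R^n$. The *primal system* consists of $B:\mathcal E\to\mathcal E'$ and the triples

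$$(s_j,\ \mathbf e_j,\ \Pi'\widehat K_{Tj})\quad(j\notin S),\qquad(\hat y_i,\ 0,\ \Pi'\mathbf e_i)\quad(i\in T),$$

listed in increasing order of their first components.

With probability tending to one, these first components dominate $n$ independent half-normal variables divided by $\sqrt n$, and all third components have norm at most $3$. Given $\xi,\eta$, the list is independent of $W$. By Proposition 2, the system is $\Lambda$-regular with probability arbitrarily close to one when $\Lambda$ is large. Likewise, we may assume that the $M$th smallest $t_i$, $i\notin T$, is at most $\Lambda Mn^{-3/2}$ for all $M\le n/6$.

For $i\notin T$, let $\gamma_i$ be the projection of the $i$th row of $\Gamma$ onto $\mathcal H$. Given $\xi,\eta$, these vectors are independent standard Gaussians, independent of the primal system and of $t$. Order them by increasing $t_i$. By Lemma 2, we may assume that (4.4) holds whenever $M\le n/6$.

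The law $\mathbb Q_n$ is invariant under exchanging the players, $K\mapsto-K^T$. We therefore assume the same properties for the resulting *dual system*. By (4.10), we also assume $r-1\ge n/3$, $\|\hat x\|,\|\hat y\|\le2$ and $|\kappa|\le1/8$.

**Step 2: optimality conditions.** Let $w=(w_x,w_y)\in F(u)$, and define $d,D$ as in Lemma 3. There are scalars $\beta_x,\beta_y$ and vectors $s',t'\ge0$ with $\langle s',x\rangle=\langle t',y\rangle=0$ such that

$$w_x=\widehat K^Ty-s'+\beta_xe,\qquad w_y=-\widehat Kx-t'+\beta_ye.$$

Both $\tilde x=x-\hat x$ and $y-\hat y$ are orthogonal to $e$. Hence

$$D=\langle s,x\rangle+\langle s',\hat x\rangle+\langle t,y\rangle+\langle t',\hat y\rangle,\qquad K\tilde x=\widehat K\tilde x=t-t'-w_y+\beta_ye.\tag{4.11}$$

All four terms of $D$ are nonnegative. Taking the inner product of the second identity with $\hat y$ gives

$$\beta_y=\langle s,x\rangle+\langle t',\hat y\rangle+\langle w_y,\hat y\rangle,\qquad\text{so}\qquad|\beta_y|\le D+2\|w\|.$$

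**Step 3: the error bound.** Let $h$ be the projection of $\tilde x$ onto $\mathcal H$. Then $\tilde x=h-\langle e,h\rangle\hat x$, so $\|h\|\le\|\tilde x\|\le3\|h\|$. The rows in $T$ of (4.11) read

$$Bh_S+\sum_{j\notin S}x_j\widehat K_{Tj}+t'_T=(\beta_ye-w_y)_T .$$

Apply $\Pi'$ and then $B^{-1}$. This represents $h$ in the form (4.2), with coefficients $x_j$ for $j\notin S$ and $t'_i$ for $i\in T$, and

$$\langle a,z\rangle\le D,\qquad\|b\|\le D+3\|w\|.\tag{4.12}$$

Lemma 1(1) gives $\|\tilde x\|\le C(n\|w\|+n^2D)$.

For $i\notin T$, we have

$$(K\tilde x)_i=\langle\gamma_i,h\rangle/\sqrt n-\langle e,h\rangle(\kappa/\sqrt n-t_i).$$

Since $t'_i\ge0$, (4.11) implies

$$\langle\gamma_i,h\rangle_+\le(1+d)\sqrt n\,t_i+|\kappa|\|h\|+\sqrt n\,|(w_y)_i|+|\beta_y|.$$

Average over the $M=\nu J$ rows with smallest $t_i$ to obtain

$$\frac1M\sum_{i\le M}\langle\gamma_i,h\rangle_+\le(1+d)\frac{\Lambda M}n+\frac{\|h\|}8+\sqrt{\frac nM}\,\|w\|+D+2\|w\|.$$

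Insert this and (4.12) into (4.4), and absorb the term $\|h\|/2$. For $\nu J\le n/6$, we get

$$\|\tilde x\|\le C\Big((1+d)\frac Jn+\frac nJ\|w\|+\frac{n^2}{J^2}D\Big).$$

The dual system gives the same two estimates for $y-\hat y$. Thus (4.5) and (4.6) hold, and Lemma 3 proves (2.3).

**Step 4: sharpness.** Apply Lemma 1(3) to the dual system, taking $e_0$ to be the projection of $e$ onto $\mathcal E$. For $0<d\le c$, it gives $h\in\mathcal E$ with $h\perp e$, $\|h\|=d$ and

$$|h_j|\le\hat x_j\ \ (j\in S),\qquad|(\widehat Kh)_i|\le t_i\ \ (i\notin T),\qquad\|Bh\|\le C(d^2+d/n).$$

At $u=(\hat x+h,\hat y)$, choose $\beta_x=\beta_y=0$, $s'=s$, $t'_T=0$ and $t'_{T^c}=(t-\widehat Kh)_{T^c}$. This shows that $(0,-Bh)\in F(u)$. Now (2.1) yields (4.8). □

Let $\operatorname{gap}(x,y)=\max_i(Kx)_i-\min_j(K^Ty)_j$. This is the usual duality gap of the mixed strategies $x/\sqrt n$, $y/\sqrt n$ in the game with standard Gaussian payoff matrix $\Gamma$.

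**Corollary 1** *Consider (I)–(III) on the game (4.7), with fixed stepsizes satisfying $\tau\sigma<1/4$.*

(1) *Let $\delta\in(0,1)$ and $u^0=(e,e)$. For all large $n$, with probability at least $1-\delta$, the methods satisfy (3.1). On the same event, for a sufficiently large fixed $N$, their restarted versions satisfy (3.3) and reach duality gap $\varepsilon\in(0,1]$ within*

$$O\big(n\log(1+1/(n\sqrt\varepsilon))\big)=O(\varepsilon^{-1/2})$$

*iterations. The choice of $N$ and the constants depend only on $\delta,\tau,\sigma$.*

(2) *With probability tending to one, the three methods have the same ratio $\varrho$. Moreover, $n^2(1-\varrho)$ converges in law to $\tau\sigma\zeta^2$, with $\zeta$ as in Proposition 2.*

*Proof* (1) By (4.10) and Lemma 4, $\|u^0-\hat u\|^2\to2\pi-2$ in probability. Apply Theorems 1–3 with $D_0=3$. Since $\Delta\times\Delta$ has diameter $2\sqrt n$, maximizing (3.4) over this set gives

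$$\sqrt n\,\operatorname{gap}(z^{j+1})\le C\sqrt n\,2^{-j}/N_j.$$

Summing the epoch lengths until $C2^{-j}/N_j\le\varepsilon$ gives the stated count.

(2) By strict complementarity, Proposition 3 applies with the projections onto the vectors of zero sum supported on $S$ and on $T$. Let $B^+$ be the pseudoinverse of $B$. The inverse of $K_0$, extended by zero on $e_T$, is

$$(I-\hat xe_S^T)\,B^+\,(I-e_T\hat y^T).$$

Under $\mathbb Q_n$, the variable $\|B^+\|_F/n$ is tight. By orthogonal invariance, $\|B^+e_T\|/\sqrt n$ and $\|(B^+)^Te_S\|/\sqrt n$ are therefore tight. Hence $(\varsigma_*^{-1}-\|B^+\|)/n\to0$ in probability. Lemma 4 now gives $n\varsigma_*\Rightarrow\sqrt2\,\zeta$ under $\mathbb P_n$, and the claim follows from $\varrho^2=1-\tau\sigma\varsigma_*^2$. □

### 4.3 Linear programs

We use the Gaussian planted model of [20,22]. Fix $\alpha\in(0,1/2)$ and let $\alpha n\le m\le(1-\alpha)n$. Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/n)$ entries, and put $S=\{1,\dots,m\}$.

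Let $\hat x$ be supported on $S$ and $s$ on $S^c$. Their nonzero entries are independent half-normal variables divided by $\sqrt n$, independent of $A$. For any $\hat y\in\mathbb R^m$, consider

$$\min\ \langle s+A^T\hat y,x\rangle\quad\text{subject to}\quad Ax=A\hat x,\quad x\ge0.\tag{4.13}$$

This is (1.1) with $K=-A$, $g(y)=-\langle A\hat x,y\rangle$, and $f$ equal to the objective plus the indicator of the nonnegative orthant. The pair $\hat u=(\hat x,\hat y)$ is a saddle point. The choice of $\hat y$ only translates the dual variable.

**Theorem 4** *For every $\alpha\in(0,1/2)$ and $\delta\in(0,1)$ there are $\theta$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\delta$ the program (4.13) satisfies (2.3) and (4.8).*

*Proof* Let $B$ consist of the columns of $A$ in $S$. Write $B=U\Sigma V^T$, where $U,V$ are Haar and $U,\Sigma,V$ are independent. For $w\in F(u)$, put $\tilde x=x-\hat x$ and $\tilde y=y-\hat y$. There is $s'\ge0$ with $\langle s',x\rangle=0$ such that

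$$w_x=s-s'-A^T\tilde y,\qquad w_y=A\tilde x,\qquad D=\langle s,x\rangle+\langle s',\hat x\rangle .$$

We use three systems, each ordered by its weights. By Proposition 2, they are $\Lambda$-regular with probability arbitrarily close to one. We may also assume that the $M$th smallest positive entries of $\hat x$ and $s$ are at most $\Lambda Mn^{-3/2}$ for $M\le\alpha n/2$. In each case, Lemma 2 is applied to test vectors independent of the system.

*The dual error.* Take the map $B^T$ and the triples $(\hat x_j,0,\mathbf e_j)$, $j\in S$. The identity $B^T\tilde y=-(s'+w_x)_S$ represents $\tilde y$ in the form (4.2), with $\langle a,z\rangle\le D$ and $\|b\|\le\|w\|$. Use the Gaussian test vectors $\gamma_j=\sqrt nA_j$, $j\notin S$, ordered by increasing $s_j$. They satisfy

$$\langle\gamma_j,\tilde y\rangle_+\le\sqrt n\,\big(s_j+|(w_x)_j|\big).$$

*The basic primal error.* Take the map $U\Sigma$ and the triples $(s_j,0,A_j)$, $j\notin S$. For $h=V^T\tilde x_S$, we have $U\Sigma h=w_y-\sum_{j\notin S}x_jA_j$. This is again of the form (4.2), with $\langle a,z\rangle\le D$ and $\|b\|\le\|w\|$. Use the scaled Haar rows $\gamma_j=-\sqrt m\,V^T\mathbf e_j$, $j\in S$, ordered by increasing $\hat x_j$. Since $x\ge0$,

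$$\langle\gamma_j,h\rangle_+\le\sqrt m\,\hat x_j .$$

In both cases, the average of the first $M$ test values is at most $\Lambda M/n+\sqrt{n/M}\,\|w\|$. Lemmas 1(1) and 2 therefore bound $\|\tilde y\|$ and $\|\tilde x_S\|$ by the right-hand sides of (4.5) and (4.6), for a suitable $C_0$.

*The nonbasic primal error.* Take $\mathcal H=\mathbb R^{S^c}$, $q=0$ and the triples $(s_j,\mathbf e_j,0)$, $j\notin S$. Use the rows of $\sqrt nA_{S^c}$ as test vectors, and set $J=\lfloor m/\nu\rfloor$. Then (4.4) gives

$$\|x_{S^c}\|\le C(\|A_{S^c}x_{S^c}\|+D)\le C(\|\tilde x_S\|+\|w\|+D).$$

Thus (4.5) and (4.6) hold for the full error. Lemma 3 proves (2.3), and hence uniqueness of the saddle point.

Finally, apply Lemma 1(3) to the first system. It gives $h\in\mathbb R^S$ with $\|h\|=d$, $|h_j|\le\hat x_j$ and $\|Bh\|\le C(d^2+d/n)$. Since $(0,Bh)\in F(\hat x+h,\hat y)$, (4.8) follows from (2.1). □

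**Corollary 2** *Fix $\alpha$, $\delta$, $D_0$ and stepsizes with $\tau\sigma<1/4$. For all large $n$, with probability at least $1-\delta$, the conclusions of Theorems 1 and 2 hold for (4.13) from every $u^0$ with $\|u^0-\hat u\|\le D_0$. Moreover, the three methods have the same ratio $\varrho$, and $c/n^2\le1-\varrho\le C/n^2$.*

*Proof* Combine Theorem 4 with Theorems 1 and 2. Proposition 3 applies with $P_Y=I$ and $P_X$ the coordinate projection onto $S$. Then $\varsigma_*$ is the least singular value of $B$, which has order $1/n$ by Proposition 2(1). □

## 5 Conclusions

For square Gaussian games, and for Gaussian planted linear programs with proportional dimensions, the least KKT residual at a small distance $d$ from the solution has order $d^2+d/n$ with probability arbitrarily close to one. For these models, this determines the order of the calmness modulus left unspecified in [11]. Condat-Vu, PDFP and AFBA share the worst-case asymptotic ratio $1-\Theta(n^{-2})$, and their restarted versions need $O(n\log(1+1/(n\varepsilon)))$ iterations to reach distance $\varepsilon$.

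The error bound and the asymptotic ratio are sharp. We have not shown that the transient factor $k^{-1/2}$ in (3.1) is sharp, or that (3.3) is optimal among all first-order methods. The dependence of the constants on the failure probability is not quantified. The proofs also use orthogonal invariance, so they do not cover non-Gaussian data or perturbations of an arbitrary matrix.

## References

1. Anagnostides, I., Sandholm, T.: Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. Adv. Neural Inf. Process. Syst. **37** (2024)
2. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. **201**, 133–184 (2023)
3. Bellec, P.C.: Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation. Bernoulli **25**, 3016–3040 (2019)
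4. Berg, J., Engel, A.: Matrix games, mixed strategies, and statistical mechanics. Phys. Rev. Lett. **81**, 4999–5002 (1998)
5. Bohnenblust, H.F., Karlin, S., Shapley, L.S.: Solutions of discrete, two-person games. In: Contributions to the Theory of Games I, pp. 51–72. Princeton University Press (1950)
6. Chambolle, A., Pock, T.: On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. **159**, 253–287 (2016)
7. Chen, P., Huang, J., Zhang, X.: A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. Fixed Point Theory Appl. **2016**, 1–18 (2016)
8. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
9. Gilpin, A., Peña, J., Sandholm, T.: First-order algorithm with O(ln(1/ε)) convergence for ε-equilibrium in two-person zero-sum games. Math. Program. **133**, 279–298 (2012)
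10. Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR Sb. **64**, 85–96 (1989)
11. Jiang, F., Wu, Z., Cai, X., Zhang, H.: Unified linear convergence of first-order primal-dual algorithms for saddle point problems. Optim. Lett. **16**, 1675–1700 (2022)
12. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017)
13. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
14. Liang, J., Fadili, J., Peyré, G.: Local linear convergence analysis of primal-dual splitting methods. Optimization **67**, 821–853 (2018)
15. McLennan, A., Berg, J.: Asymptotic expected number of Nash equilibria of two-player normal form games. Games Econ. Behav. **51**, 264–295 (2005)
16. Ramírez, J.A., Rider, B.: Diffusion at the random matrix hard edge. Commun. Math. Phys. **288**, 887–906 (2009)
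17. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Am. Stat. Assoc. **62**, 626–633 (1967)
18. Szarek, S.J.: Spaces with large distance to $\ell_\infty^n$ and random matrices. Am. J. Math. **112**, 899–942 (1990)
19. Szarek, S.J.: Condition numbers of random matrices. J. Complexity **7**, 131–149 (1991)
20. Todd, M.J.: Probabilistic models for linear programming. Math. Oper. Res. **16**, 671–693 (1991)
21. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
22. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728 (2025)
23. Xiong, Z., Freund, R.M.: Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097 (2026)
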